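# Permutation-invariant classical shadows from one generating identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sauvage and Larocca introduced a shallow classical shadow protocol that applies the same random unitary to every site and then counts outcomes. Their central result is that its visible space is exactly the space of permutation-invariant operators. For qubits, they also compute the measurement channel and state a variance bound that rests on a numerically observed eigenvalue. Here we derive all three statements by expanding one tensor power in two ways. At real arguments, this identity gives the visible space in a few lines, for every local dimension. On the unit circle, it turns the qubit channel into a Gaussian second moment. The entries of the channel can then be read off, and Pythagoras' theorem bounds its nonzero eigenvalues below by the sharp value $1/(2n+1)$. These proofs need no representation theory and no two-copy twirl. A separate argument gives a variance bound for qudits.

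## I. Introduction

Classical shadows (CSs) predict many expectation values of an unknown quantum state from one set of random measurements [1]. To estimate $M$ observables to accuracy $\varepsilon$ with high probability, it is enough to take
$$
\mathcal O\Big(\varepsilon^{-2}\log(M)\,\max_m \mathrm{Var}[\hat o_m]\Big)
$$
samples, provided that the single-shot estimates $\hat o_m$ are unbiased. The analysis of a protocol therefore has to determine which observables it can estimate, which channel must be inverted to do so, and how large the variances are.

Sauvage and Larocca [2] addressed these questions for permutation-invariant (PI) states or observables. Their *symm-PI* protocol needs only one layer of identical single-site rotations. We show that its analysis can be made just as simple.

### 1. Scope and contributions

Ref. [2] has no numbered theorem. We take its main theorem to be the equality between the visible space of symm-PI and the space of PI operators, for qubits and qudits. To cover the result at full strength, we also prove the two statements that accompany it for qubits: the closed form of the channel, and the bound $\mathrm{Var}[\hat o]\le(2n+1)\|O\|^2$. The deep protocols, the Schur-basis expressions and the third-moment formulas of Ref. [2] are not revisited.

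The proofs of these three statements use the spectral theorem, Parseval's identity and elementary facts about Gaussian variables. They use no result of Ref. [2] and no spanning theorem for symmetric tensors.

### 2. Related works

For qubits, the completeness of collective measurements goes back to PI tomography [3], where it rests on an asserted spanning property of generic measurement settings. The proof in Ref. [2] has four steps. It changes basis from Hamming-weight projectors to symmetrized $Z$ strings, invokes the theorem that tensor powers span the PI operators [4, Corollary 4], reduces to Hermitian matrices in Bloch form, and regroups their tensor powers by Pauli weight. The qudit case is indicated by analogy.

Our proof retains one classical idea, the comparison of polynomial coefficients, which also underlies the theorem in Ref. [4]. We apply it directly to the generating function of the measurement. This removes the intermediate basis and every step specific to qubits.

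The larger saving concerns the channel. In Ref. [2, App. C], the projectors are expanded through alternating binomial sums, a twirl over $2n$ qubits is evaluated following Ref. [5], and permutations are counted. This calculation is followed in Ref. [6]. We replace it by a change of variables. The smallest eigenvalue is found numerically in Ref. [2], and we know of no earlier proof of its value.

West *et al.* [7] obtain eigenvalues $1/(2j+1)$, and variance bounds of a similar form to ours, for collective rotations followed by a measurement in the Schur basis. That measurement separates the sectors of different total spin. The Hamming-weight measurement adds their contributions together, so a lower bound must also rule out cancellations between them.

Finally, expanding a rotation in its eigenprojectors and integrating over the group is the method of spin tomography [8], which Sec. IV follows. The Gaussian facts we use, including projection onto Hermite polynomials of top degree, are standard [9].

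## II. Symmetry and classical shadows

We first fix a basis of PI operators (Sec. II A) and then describe the protocol (Sec. II B).

### A. Notations

Consider $n\ge1$ sites of dimension $D\ge2$. Operators carry the inner product $\langle A,B\rangle=\mathrm{Tr}[A^\dagger B]$ and the associated Frobenius norm $\|A\|$. The space $\mathcal L^{\rm PI}$ consists of the operators that commute with all permutations of the sites, and $A^{\rm PI}$ is the orthogonal projection of $A$ onto it.

The *type* of a string lists how many times each symbol occurs in it. For a type $k$, we write $x^k=\prod_l x_l^{k_l}$ and $k!=\prod_l k_l!$.

Fix a Hermitian basis $Q_0,\dots,Q_{D^2-1}$ of the single-site operators with $\mathrm{Tr}[Q_lQ_{l'}]=D\delta_{ll'}$. For qubits, take $I,X,Y,Z$. Define
$$
S_k=\sum_{(l_1,\dots,l_n)\text{ of type }k}Q_{l_1}\otimes\cdots\otimes Q_{l_n},
\qquad
B_k=\sqrt{\frac{k!}{D^n\,n!}}\;S_k .
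\tag{1}
$$
An operator is PI exactly when its coefficients agree on strings of the same type. The sum in Eq. (1) has $n!/k!$ orthogonal terms, so the Hermitian operators $B_k$ form an orthonormal basis of $\mathcal L^{\rm PI}$. For qubits, $w(k)=k_1+k_2+k_3$ is the Pauli weight of $B_k$.

### B. Classical shadows

In symm-PI, one draws a Haar-random $W\in\mathsf{SU}(D)$, applies $W^{\otimes n}$ to the state $\rho$, and measures in the computational basis. Only $W$ and the type $t$ of the outcome are recorded. For qubits, $t=(n-h,h)$ with $h$ the Hamming weight.

Let $\Pi_t$ project onto the basis states of type $t$, and put $\Pi_t^W=(W^\dagger)^{\otimes n}\,\Pi_t\,W^{\otimes n}$. Given $W$, the outcome $t$ has probability $\mathrm{Tr}[\Pi_t^W\rho]$. The *visible space* and the *measurement channel* are
$$
\mathcal L_{\sf vis}=\mathrm{Span}\{\Pi_t^W\}_{t,W},
\qquad
\mathcal M(A)=\mathbb E_W\sum_t\mathrm{Tr}[\Pi_t^WA]\,\Pi_t^W .
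$$
It follows that
$$
\langle A,\mathcal M(A)\rangle=\mathbb E_W\sum_t\big|\mathrm{Tr}[\Pi_t^WA]\big|^2 .
\tag{2}
$$
Thus $\mathcal M$ is positive semidefinite. By continuity in $W$, its kernel is $\mathcal L_{\sf vis}^\perp$. Writing $\mathcal M^{-1}$ for the pseudo-inverse, $\mathcal M\mathcal M^{-1}$ is the orthogonal projector onto $\mathcal L_{\sf vis}$.

For a Hermitian observable $O$, the single-shot estimate and its mean are
$$
\hat o=\mathrm{Tr}\big[\Pi_t^W\mathcal M^{-1}(O)\big],
\qquad
\mathbb E[\hat o]=\mathrm{Tr}\big[\rho\,\mathcal M\mathcal M^{-1}(O)\big].
\tag{3}
$$

## III. Permutation-invariant classical shadows

We prove the following three statements for every $n\ge1$.

**(i) Visible space.** For every $D\ge2$,
$$
\mathcal L_{\sf vis}=\mathcal L^{\rm PI}.
\tag{4}
$$

**(ii) Measurement channel.** Let $D=2$, $w=w(k)$ and $w'=w(k')$. If every $k_l+k'_l$ is even, then
$$
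\langle B_k,\mathcal M(B_{k'})\rangle
=\frac{(-1)^{(w-w')/2}}{(w+w'+1)\sqrt{k!\,k'!}}\;\prod_{l=0}^3(k_l+k'_l-1)!!\,,
\tag{5}
$$
where $(-1)!!=1$. All other entries vanish.

**(iii) Variance.** Let $D=2$. The smallest eigenvalue of $\mathcal M$ on $\mathcal L^{\rm PI}$ is $1/(2n+1)$. For every state $\rho$ and observable $O$,
$$
\mathrm{Var}[\hat o]\le\sum_k\big(2w(k)+1\big)\,|\langle B_k,O\rangle|^2\le(2n+1)\|O\|^2 .
\tag{6}
$$

After stating the generating identity (Sec. III A), we take these in turn (Secs. III B to III D).

### A. The generating identity

Suppose that a single-site matrix is written both in its eigenbasis and in the basis $\{Q_l\}$:
$$
W^\dagger\,\mathrm{diag}(z)\,W=\sum_l x_lQ_l .
\tag{7}
$$
Take the $n$-th tensor power of each side and collect terms by type. Since $\mathrm{diag}(z)^{\otimes n}$ multiplies a basis state of type $t$ by $z^t$, we obtain
$$
\boxed{\;\sum_t z^t\,\Pi_t^W=\sum_k x^k\,S_k\;}
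\tag{8}
$$
The left side contains the measured projectors, and the right side contains a basis of the PI operators.

### B. Visible space

Every $\Pi_t^W$ is PI, so $\mathcal L_{\sf vis}\subseteq\mathcal L^{\rm PI}$. Conversely, let $A$ be orthogonal to $\mathcal L_{\sf vis}$. For any real $x$, the matrix $\sum_l x_lQ_l$ is Hermitian. By the spectral theorem, Eq. (7) holds for some $z$ and some unitary $W$, which a phase brings into $\mathsf{SU}(D)$. Eq. (8) then gives
$$
\sum_k x^k\,\langle A,S_k\rangle=0\qquad\text{for all }x\in\mathbb R^{D^2}.
$$
A polynomial that vanishes at all real points has zero coefficients. Hence $A$ is orthogonal to every $S_k$, and so to $\mathcal L^{\rm PI}$. This proves (i). $\square$

By Eq. (3), $\mathbb E[\hat o]=\mathrm{Tr}[\rho\,O^{\rm PI}]=\mathrm{Tr}[\rho^{\rm PI}O]$. The estimate is therefore unbiased whenever the state or the observable is PI.

### C. Measurement channel

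Let $D=2$. To a PI operator $A=\sum_ka_kB_k$, with complex coefficients, associate the polynomial
$$
p_A(y_0,\vec y\,)=\sum_k a_k\,i^{w(k)}\frac{y^k}{\sqrt{k!}}
=\frac{\mathrm{Tr}\big[A\,(y_0I+i\,\vec y\cdot\vec\sigma)^{\otimes n}\big]}{\sqrt{2^nn!}},
\tag{9}
$$
where $\vec\sigma=(X,Y,Z)$. It is homogeneous of degree $n$ in $y=(y_0,\vec y\,)\in\mathbb R^4$. The two expressions agree by Eq. (1).

Let $g=(g_0,\vec g\,)$ be a standard Gaussian vector in $\mathbb R^4$, and let $s$ be independent of $g$ and uniform on $[0,1]$. We claim that
$$
\langle A,\mathcal M(A)\rangle=\mathbb E\,\big|p_A(g_0,s\vec g\,)\big|^2 .
\tag{10}
$$

To see this, take $z=(e^{i\theta},e^{-i\theta})$ with $\theta$ uniform on $[0,2\pi]$ and independent of $W$. The matrix in Eq. (7) becomes $\cos\theta\,I+i\sin\theta\,\vec u\cdot\vec\sigma$, where $W^\dagger ZW=\vec u\cdot\vec\sigma$ and $\vec u$ is uniform on the unit sphere. Tracing Eq. (8) against $A$ gives
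$$
\sum_{h=0}^n e^{i(n-2h)\theta}\,\mathrm{Tr}\big[\Pi^W_{(n-h,h)}A\big]=\sqrt{2^nn!}\;p_A(\cos\theta,\vec u\sin\theta).
$$
The frequencies $n-2h$ are distinct, so Parseval's identity and Eq. (2) yield
$$
\langle A,\mathcal M(A)\rangle=2^nn!\;\mathbb E\,\big|p_A(\cos\theta,\vec u\sin\theta)\big|^2 .
$$

Now let $(g_0,\gamma)=R(\cos\theta,\sin\theta)$ be a standard Gaussian vector in the plane, independent of $\vec u$. Its radius is independent of its angle, and $\mathbb E R^{2n}=2^nn!$ because $R^2/2$ is exponential with mean one. By homogeneity, the radius absorbs the prefactor:
$$
\langle A,\mathcal M(A)\rangle=\mathbb E\,\big|p_A(g_0,\gamma\vec u\,)\big|^2 .
$$

It remains to check that $\gamma\vec u$ and $s\vec g$, both independent of $g_0$, have the same law. Both are rotation invariant, so it suffices to compare their lengths. Write $|g_3|=(|g_3|/|\vec g\,|)\,|\vec g\,|$. The first factor is the absolute height of a uniform point on the sphere. It is independent of $|\vec g\,|$, and it is uniform on $[0,1]$ by Archimedes' theorem that the area of a spherical zone is proportional to its height. Hence $s|\vec g\,|$ has the law of $|g_3|$, which is that of $|\gamma|$. This proves Eq. (10).

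A sesquilinear form on a complex space is determined by its quadratic form. Eq. (10) therefore gives
$$
\langle B_k,\mathcal M(B_{k'})\rangle=\frac{i^{\,w'-w}}{\sqrt{k!\,k'!}}\;\mathbb E\big[s^{w+w'}\big]\prod_{l=0}^3\mathbb E\big[g_l^{\,k_l+k'_l}\big].
$$
Here $\mathbb E s^m=1/(m+1)$, while $\mathbb E g_l^m$ equals $(m-1)!!$ for even $m$ and zero for odd $m$. This proves (ii). $\square$

Substituting $(2m-1)!!=(2m)!/(2^mm!)$ in Eq. (5) recovers the expression for $c(\vec k,\vec k')$ in Ref. [2, App. C].

### D. Variance

Let $H_m$ be the Hermite polynomials, normalized to be orthonormal for the standard Gaussian measure. Their leading terms are $y^m/\sqrt{m!}$. The products $H_k(g)=\prod_lH_{k_l}(g_l)$ of total degree $n$ are orthonormal, and they are orthogonal to all polynomials of lower total degree. For fixed $s$, Eq. (9) reads
$$
p_A(g_0,s\vec g\,)=\sum_ka_k\,(is)^{w(k)}H_k(g)+\big(\text{terms of degree}<n\text{ in }g\big).
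$$
By Pythagoras' theorem, dropping the lower terms cannot increase the second moment. Averaging over $s$ in Eq. (10), we get
$$
\langle A,\mathcal M(A)\rangle\ \ge\ \sum_k|a_k|^2\int_0^1s^{2w(k)}\,ds
\ =\ \sum_k\frac{|a_k|^2}{2w(k)+1}\ \ge\ \frac{\|A\|^2}{2n+1}.
\tag{11}
$$

Equality holds for $A=|0\rangle\langle1|^{\otimes n}$, which has norm one. Indeed, Eq. (9) gives $|p_A(y)|^2=(y_1^2+y_2^2)^n/(2^nn!)$, so Eq. (10) evaluates to $\mathbb E s^{2n}=1/(2n+1)$. This is therefore the smallest eigenvalue on $\mathcal L^{\rm PI}$.

For the variance, take $A=\mathcal M^{-1}(O)\in\mathcal L^{\rm PI}$ and set $v=\langle A,\mathcal M(A)\rangle=\langle A,O\rangle$. Since probabilities are at most one, Eqs. (2) and (3) give
$$
\mathrm{Var}[\hat o]\le\mathbb E_W\sum_t\mathrm{Tr}[\Pi_t^W\rho]\,\big|\mathrm{Tr}[\Pi_t^WA]\big|^2\le v .
\tag{12}
$$
By the Cauchy–Schwarz inequality,
$$
v^2\le\Big(\sum_k\frac{|a_k|^2}{2w(k)+1}\Big)\Big(\sum_k\big(2w(k)+1\big)|\langle B_k,O\rangle|^2\Big).
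$$
The first factor is at most $v$ by Eq. (11), so $v$ is at most the second factor. This proves (iii). $\square$

Eq. (11) was derived without using (i). It shows that no nonzero PI operator is invisible, and so gives a second, quantitative proof of Eq. (4) for qubits. The first inequality in Eq. (6) also refines the bound of Ref. [2]: if $O$ is a combination of Pauli strings of weight at most $r$, the factor $2n+1$ improves to $2r+1$.

## IV. Variance in qudit systems

The visible space for qudits was settled in Sec. III B. This section adds a variance bound, which Ref. [2] does not provide for the shallow qudit protocol. Nothing above depends on it.

Let $N=\binom{n+D-1}{n}$, and let $\mu$ be the smallest eigenvalue of $\mathcal M$ on $\mathcal L^{\rm PI}$. We show that
$$
\frac{D!}{D^D}\,\frac1N\le\mu\le\frac1N,
\qquad
\mathrm{Var}[\hat o]\le\frac{D^D}{D!}\,N\,\|O\|^2 .
\tag{13}
$$
In particular, $\mu=\Theta(n^{1-D})$ for fixed $D$.

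### 1. Standard facts

We use three textbook results [10]. Below, $z_1,\dots,z_D$ are independent uniform phases, and $dU$ is the Haar probability measure on $\mathsf U(D)$.

* **Weyl's integration formula.** For continuous $\varphi$, and with $\Delta(z)=\prod_{i<j}(z_i-z_j)$,
$$\int\varphi(U)\,dU=\frac1{D!}\,\mathbb E_{W,z}\Big[|\Delta(z)|^2\,\varphi\big(W^\dagger\mathrm{diag}(z)W\big)\Big].$$
* **Schur–Weyl duality and Schur orthogonality.** In a suitable basis, every PI operator has the form $A=\bigoplus_\lambda I_{d_\lambda}\otimes A_\lambda$. Here $\lambda$ runs over partitions of $n$ with at most $D$ rows, and $A_\lambda$ acts on the corresponding irreducible representation of $\mathsf U(D)$, of dimension $m_\lambda$. Moreover,
$$\int\big|\mathrm{Tr}[AU^{\otimes n}]\big|^2dU=\sum_\lambda\frac{d_\lambda^2}{m_\lambda}\|A_\lambda\|^2 .$$
* **The hook formulas.** With $(i,j)$ denoting the box in row $i$ and column $j$,
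$$\frac{m_\lambda}{d_\lambda}=\frac1{n!}\prod_{(i,j)\in\lambda}(D+j-i).$$

### 2. Bounds on the spectrum and the variance

Apply Parseval's identity in $z$ to Eq. (8). Then use Weyl's formula, together with Hadamard's bound $|\Delta(z)|^2\le D^D$ on the Vandermonde determinant:
$$
\langle A,\mathcal M(A)\rangle
=\mathbb E_{W,z}\Big|\mathrm{Tr}\big[A\,(W^\dagger\mathrm{diag}(z)W)^{\otimes n}\big]\Big|^2
\ge\frac{D!}{D^D}\sum_\lambda\frac{d_\lambda^2}{m_\lambda}\|A_\lambda\|^2 .
$$
When $\lambda$ is read row by row, its $r$-th box satisfies $0<D+j-i\le D+r-1$. Hence $m_\lambda/d_\lambda\le N$. Since $\|A\|^2=\sum_\lambda d_\lambda\|A_\lambda\|^2$, the lower bound on $\mu$ follows. Eq. (12) holds for every $D$, and $v\le\|O\|^2/\mu$, which gives the variance bound.

For the upper bound, let $P$ project onto the symmetric subspace of $(\mathbb C^D)^{\otimes n}$, which has dimension $N$. The operators with $A=PAP$ are PI and form a space of dimension $N^2$. Summing Eq. (2) over an orthonormal basis of this space gives $\mathbb E_W\sum_t\|P\,\Pi_t^WP\|^2$. This equals $N$, since there are $N$ types and each $P\,\Pi_t^WP$ is a rank-one projector. Some basis element therefore has $\langle A,\mathcal M(A)\rangle\le1/N$. $\square$

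## V. Conclusion and outlook

The projectors measured in symm-PI are the coefficients of a tensor power. This observation gives the visible space in every local dimension. For qubits, it also leads to the Gaussian formula (10), from which the channel, its smallest eigenvalue and the variance bound all follow.

Two questions are left open here. For $D\ge3$, Eq. (13) determines the smallest eigenvalue only up to the factor $D^D/D!$. In addition, Eq. (12) discards all information on the state, so the resulting bounds can be very loose for observables of large Frobenius norm. Explaining the small variances that Ref. [2] observes for Pauli strings requires keeping the outcome probabilities in that step.
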